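# The Spectrum of an Empirical Inertia Tensor Is Almost Isometric to a Gaussian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $m>n$ independent random points in a convex body in $\mathbb R^n$ with barycentre $0$ and identity covariance, where $n/m$ stays away from $0$ and $1$. Form their empirical inertia tensor. We couple the sample with a Gaussian sample so that, with probability at least $1-n^{-c}$, every difference of two eigenvalues equals the corresponding Gaussian difference up to a factor $1\pm n^{-c}$. This holds for all pairs at once, including the closest pair and the extreme eigenvalues, and for every isotropic log-concave distribution.

This note establishes the following statement.

**Theorem.** *Fix $0<\delta<\frac12$, and let $n\ge n_0(\delta)$ and $\delta\le n/m\le1-\delta$. Let $x_1,\dots,x_m$ be independent copies of a log-concave random vector in $\mathbb R^n$ with mean zero and identity covariance. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of*

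$$S=\frac1m\sum_{i=1}^m x_ix_i^T.\tag1$$

*Let $\mu_1\le\dots\le\mu_n$ be defined in the same way from $m$ independent standard Gaussian vectors. The two samples can be coupled so that, with probability at least $1-n^{-1/50}$,*

$$\left|\frac{\lambda_k-\lambda_l}{\mu_k-\mu_l}-1\right|\le n^{-1/50}\qquad\text{for all }k\ne l,\tag2$$

$$|\lambda_1-\mu_1|+|\lambda_n-\mu_n|\le n^{-2/3-1/200}.\tag3$$

Kannan, Lovász and Simonovits [15] asked how well $S$ reproduces the inertia tensor. Bourgain [7] showed that $m\sim n(\log n)^3$ points suffice. He also observed that the norm of the sample matrix obeys the same bound as in the subgaussian case. Later work extended this comparison to the order $m\sim n$ [1], the limits of the extreme eigenvalues [8], rigidity [3], and the Tracy–Widom law ([3] for unconditional distributions, [9] in general).

For matrices with independent entries, local bulk statistics are universal [11, 22, 23]. Those results concern boundedly many eigenvalues at a time. The closest predecessors of (2) are the results on extreme gaps of Wigner matrices in [6, 18]. In [6], bulk gaps are coupled with a small additive error along Dyson Brownian motion. Statement (2) controls all $n-1$ gaps with a small relative error, however short they are. To my knowledge it is new even for the cube.

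We transport the spectrum along the heat flow, in the manner of [21, 16]. A rotation of two singular vectors gives an exact formula for the logarithmic velocity of a gap, with no small denominator. Most of the work goes into bounding the terms of this formula.

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. Constants may depend on $\delta$ and on fixed exponents. The relation $\xi\prec\Lambda$ means that $\mathbb P(|\xi|>n^\varepsilon\Lambda)\le n^{-D}$ for all $\varepsilon,D>0$ and large $n$, uniformly in the distribution and in all other parameters. The variables concerned have polynomially bounded moments, so these exceptional events may be ignored in expectations. In particular, for deterministic $\Lambda\ge n^{-C}$, we have $\xi\prec\Lambda$ exactly when $\|\xi\|_{L^q}\prec\Lambda$ for every fixed $q$.

We use three known facts about an isotropic log-concave vector $x$.

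**(A)** Its Poincaré constant $C_P$ is at most $C\log n$ [17]. (It is now known to be bounded; see [5].) Consequently $f(x)-\mathbb Ef(x)\prec\|f\|_{\rm Lip}$, and $x^TAx-\operatorname{Tr}A\prec|A|$ for deterministic $A$ [3, Lemma 3.3].

**(B)** If $g$ is a standard Gaussian vector, every gauge satisfies $\mathbb E\|g\|_L\le C(\log n)^C\,\mathbb E\|x\|_L$ [4].

**(C)** Put $\gamma=n/m$, $E_\pm=(1\pm\sqrt\gamma)^2$ and $G(\zeta)=(S-\zeta)^{-1}$. Let $\ell_k$ be the quantiles of the Marchenko–Pastur law on $[E_-,E_+]$, and let $\mathfrak s(\zeta)$ be its Stieltjes transform. Then

$$\lambda_k-\ell_k\prec n^{-2/3}\min(k,n+1-k)^{-1/3}.\tag4$$

Let $\zeta=E+i\eta$, with $E$ in a small neighbourhood of $[E_-,E_+]$ and $n^{-1+\varepsilon}\le\eta\le1$. For deterministic unit vectors $e,e'$,

$$\frac1n\operatorname{Tr}G-\mathfrak s\prec\frac1{n\eta},\qquad e^T(G-\mathfrak s)e'\prec\sqrt{\frac{\operatorname{Im}\mathfrak s}{n\eta}}+\frac1{n\eta}.\tag5$$

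Estimate (4) and the first part of (5) are [3, Theorems 1.3 and 3.1], based on [22]. The second part is the isotropic law of [20, Theorem 2.4 and Example 2.9], which extends [12]. By continuity, these bounds hold simultaneously in $\zeta$. They also hold for the resolvent $G_i$ of $S-x_ix_i^T/m$.

Recall that $\mathfrak s$ is a root of

$$\gamma\zeta z^2+(\zeta+\gamma-1)z+1.\tag6$$

The derivative of (6) at $\mathfrak s$ has modulus $\omega(\zeta)=|(\zeta-E_-)(\zeta-E_+)|^{1/2}$. In the above domain, $|\mathfrak s|\asymp|1+\gamma\mathfrak s|\asymp1$ and $\operatorname{Im}\mathfrak s\le C\omega$.

Now let $x^0$ have the given distribution. For $t>0$ put

$$x=e^{-t}x^0+sg,\qquad s^2=1-e^{-2t},\qquad \tau=\min(t,1)\asymp s^2,$$

with $g$ independent of $x^0$. The vector $x$ is isotropic and has a smooth log-concave density $e^{-V}$. Differentiating the convolution gives

$$\nabla V=s^{-1}\mathbb E[g\mid x],\qquad \nabla^2V=s^{-2}\bigl(I-\operatorname{Cov}(g\mid x)\bigr).\tag7$$

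Up to sign, $s^3\nabla^3V$ is the third central moment of $g$ given $x$. This conditional law is log-concave with covariance at most $I$. Hence, for unit vectors $e,e',e''$,

$$0\preceq\nabla^2V\preceq C\tau^{-1}I,\qquad |\nabla^3V(e,e',e'')|\le C\tau^{-3/2}.\tag8$$

Substituting $g=(x-e^{-t}x^0)/s$ in (7) also gives

$$\mathbb E|\nabla V(x)-x|^2+\mathbb E\|\nabla^2V(x)-I\|\le Cne^{-2t}\qquad(t\ge1).\tag9$$

On average, the Hessian is much smaller than (8) suggests.

**Lemma 1.** *For all $t>0$,*

$$\mathbb E\operatorname{Tr}\nabla^2V(x)=\mathbb E|\nabla V(x)|^2\le Cn\tau^{-1/2}\log^C(n/\tau).\tag{10}$$

*Proof.* Integration by parts gives the equality, together with $\mathbb E\nabla V=0$ and $\mathbb E\langle\nabla V,x\rangle=n$. By Jensen's inequality and convexity,
$$V(0)\le\mathbb EV(x)\le\min V+n.$$
Let $L=\{V\le V(0)+n\}$. Convexity gives $\|x\|_L\le1+(V(x)-V(0))_+/n$, so $\mathbb E\|x\|_L\le2$. By (B) and the comparison of Gaussian moments, the $L^q$ norm of $\|g\|_L$ is at most $C\sqrt q\,(\log n)^C$.

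For $z\in L$, convexity also gives
$$\langle\nabla V(x),z\rangle\le\Theta:=n+V(0)-V(x)+\langle\nabla V(x),x\rangle.$$
Here $\mathbb E\Theta\le2n$ and $0\le\Theta\le2n+|\nabla V||x|$. Thus $\|\Theta\|_{L^2}\le C(n/\tau)^C$. By (7),
$$s\,\mathbb E|\nabla V|^2=\mathbb E\langle\nabla V(x),g\rangle\le\mathbb E\,\Theta\|g\|_L.$$
Apply Hölder's inequality with $q=2+\log(n/\tau)$. Interpolation between $L^1$ and $L^2$ bounds the norm of $\Theta$ in the conjugate exponent by $Cn$. □

Until the final proof, $x_1,\dots,x_m$ are independent copies of $x$ at time $t$, and $S$, $G$, $\lambda_k$ refer to this sample. Write
$$X=(x_1,\dots,x_m)=\sum_{k=1}^n\sigma_ku_kv_k^T,\qquad\sigma_k=\sqrt{m\lambda_k},$$
where each pair $(u_k,v_k)$ is given an independent random sign. Put

$$W(X)=\sum_iV(x_i)-\tfrac12|X|^2,\qquad Y=\nabla W=(y_1,\dots,y_m),\qquad H=\nabla^2W.$$

The quantities to be estimated are

$$y_{kl}=u_k^TYv_l,\qquad h=\max_{k,l,k',l'}\bigl|H(u_kv_l^T,u_{k'}v_{l'}^T)\bigr|.$$

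Their sizes will be expressed through

$$J=\tau^{-1/2}+(n\tau)^{-1},\qquad R=\sqrt J+n^{-1/6}J.\tag{11}$$

In Lemmas 2–8 we assume $n^{-5}\le t\le2\log n$.

**Lemma 2.** *If a unit vector $e$ is a function of a single column $x_i$, then $\langle u_k,e\rangle\prec n^{-1/2}$. Moreover,*

$$v_k(i)\prec n^{-1/2},\qquad h\prec J,\qquad y_{kl}\prec n^{-1/2}|Y|.\tag{12}$$

*Proof.* We have

$$G=G_i-\frac{G_ix_ix_i^TG_i}{m(1+\xi_i)},\qquad \xi_i=\frac1mx_i^TG_ix_i.\tag{13}$$

Take $\eta=n^{-1+\varepsilon}$, condition on $x_i$, and apply (5) to $G_i$. Since $|x_i|^2-n\prec\sqrt n$, we get $\xi_i=\gamma\mathfrak s+o(1)$ outside an exceptional event. Therefore $e^TGe\prec1$. The first assertion follows from $\langle u_k,e\rangle^2\le\eta|e^TG(\lambda_k+i\eta)e|$.

Taking $e=x_i/|x_i|$ bounds $v_k(i)=\langle u_k,x_i\rangle/\sigma_k$. Taking $e=y_i/|y_i|$ then gives
$$y_{kl}=\sum_iv_l(i)\langle u_k,y_i\rangle\prec n^{-1}\sum_i|y_i|\le Cn^{-1/2}|Y|.$$
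Finally, let $e$ run over an eigenbasis of $\nabla^2V(x_i)\succeq0$. This gives
$$h\prec1+n^{-2}\sum_i\operatorname{Tr}\nabla^2V(x_i).$$
The summands are independent and lie in $[0,Cn/\tau]$. By Lemma 1 and Bernstein's inequality, their sum is $\prec n^2\tau^{-1/2}+n/\tau$. □

We now derive the formula for the velocity of a gap. Given $\sigma=(\sigma_k)$, the frames $(u_k),(v_k)$ have density proportional to $e^{-W}$ with respect to the invariant measure.

Fix $k>l$ and put $\Delta=\sigma_k-\sigma_l$. Rotate both $(u_k,u_l)$ and $(v_k,v_l)$ through the angle $\theta/2$, and denote differentiation in $\theta$ by a prime. Set
$$B=u_kv_l^T+u_lv_k^T,\qquad a=y_{kk}-y_{ll},\qquad b=y_{kl}+y_{lk},\qquad p=y_{kk}+y_{ll}.$$
Then $(u_kv_k^T)'=-(u_lv_l^T)'=B/2$, $B'=u_lv_l^T-u_kv_k^T$ and $X'=\Delta B/2$. Thus $W'=\Delta b/2$, and

$$a'=b+O(\Delta h),\qquad b'=-a+\tfrac\Delta2H(B,B),\qquad p'=O(\Delta h).\tag{14}$$

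The rotation preserves the invariant measure. Hence every $C^1$ function $\phi$ of the frames satisfies

$$\mathbb E[\phi'\mid\sigma]=\tfrac\Delta2\,\mathbb E[\phi\, b\mid\sigma].\tag{15}$$

Put $F_k=\mathbb E[y_{kk}\mid\sigma]$. Taking $\phi=b$ yields

$$D_{kl}:=\frac{F_k-F_l}{\sigma_k-\sigma_l}=\mathbb E[Q_{kl}\mid\sigma],\qquad Q_{kl}=\tfrac12\bigl(H(B,B)-b^2\bigr).\tag{16}$$

Both sides are symmetric in $k,l$. As we shall see, $F=(F_k)$ is the velocity field of the spectrum. Other choices of $\phi$ give the following estimates.

**Lemma 3.** *Let $k>l$, and let $\sqrt J\le\Lambda\le n^C$ be deterministic.*

(i) $(y_{kk}-y_{ll})_+\prec\Delta^{-1}+\Delta J$.

(ii) *If $y_{kk}\prec\Lambda$, then $1_{\{\Delta J\le\Lambda\}}(y_{ll})_-\prec\Lambda$. If $y_{ll}\prec\Lambda$, then $1_{\{\Delta J\le\Lambda\}}(y_{kk})_+\prec\Lambda$.*

(iii) *If $y_{kk},y_{ll}\prec\Lambda$, then $y_{kl},y_{lk}\prec\Lambda$.*

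*Proof.* Fix an integer $q\ge3$.

(i) Put $\rho=4q(\Delta^{-1}+\Delta J)$, $z=a/\rho$ and $\psi=(z+\sqrt{1+z^2})^q$. Then
$$0\le d\psi/da\le(q/\rho)\psi,\qquad q/\rho\le\min(\Delta/4,\,J^{-1/2}).$$
Apply (15) to $\phi=b\psi$. Conditionally on $\sigma$,
$$\mathbb E\bigl[(a+\tfrac\Delta2b^2)\psi\bigr]\le\mathbb E\bigl[(C\Delta h+\tfrac\Delta4b^2+C\Delta hJ^{-1/2}|b|)\psi\bigr].$$
Absorb the terms containing $b$ into the left side, and divide by $\rho$. This gives
$$\mathbb E\,z\psi\le C\,\mathbb E\,(h/J+h^2/J^2)\psi.$$
Now $z\psi\ge z_+^{q+1}-1$ and $\psi\le C(1+z_+^q)$. Hölder's inequality and (12) give $\|z_+\|_{L^{q+1}}\prec1$.

(ii) Apply (15) to $\phi=bp_-^q$, and again absorb the term containing $b$. We obtain
$$\mathbb E[ap_-^q\mid\sigma]\le C\Delta\,\mathbb E[hp_-^q+h^2p_-^{q-2}\mid\sigma].$$
Since $a=2y_{kk}-p$, we have $ap_-^q\ge p_-^{q+1}-2|y_{kk}|p_-^q$. The event $\{\Delta J\le\Lambda\}$ depends only on $\sigma$, and on it $\Delta h\prec\Lambda$ and $\Delta h^2\prec\Lambda^3$. Hölder's inequality gives $p_-\prec\Lambda$ on this event, which proves the first claim. For the second, use $\phi=bp_+^q$ and $a=p-2y_{ll}$.

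(iii) Put $\rho=n^\varepsilon\Lambda$ and apply (15) to $\phi=b^{2q-1}(\rho-a)$. Conditionally on $\sigma$,
$$\mathbb E\bigl[b^{2q}\bigl(1+\tfrac\Delta2(\rho-a)\bigr)\bigr]\le C\,\mathbb E\bigl[b^{2q-2}|\rho-a|(|a|+\Delta h)+\Delta h|b|^{2q-1}\bigr].$$
Divide by $1+\Delta\rho$ and average over $\sigma$. Outside an exceptional event, $|a|\le\rho/2$ and $h\le\rho^2$. Hence
$$\mathbb Eb^{2q}\le C\,\mathbb E(\rho^2b^{2q-2}+\rho|b|^{2q-1})+1,$$
and so $y_{kl}+y_{lk}\prec\Lambda$. The same computation applies with $(\sigma_l,v_l)$ replaced by $(-\sigma_l,-v_l)$. It gives $y_{lk}-y_{kl}\prec\Lambda$. □

Part (i) says that $y_{kk}$ cannot increase quickly with $k$. To use this, we need bounds on local averages. For $\zeta=E+i\eta$ and a fixed integer $\nu\ge1$, put

$$\chi(\lambda)=\Bigl(\frac{\eta}{|\lambda-\zeta|}\Bigr)^{2\nu},\qquad T=\sum_k\chi(\lambda_k)\sqrt{\lambda_k}\,y_{kk}.\tag{17}$$

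We estimate $T$ by recursive moment bounds, a method familiar from local laws (see for instance [19]). We use the integration by parts formula

$$\mathbb E\,\langle Y,U\rangle\phi=\mathbb E\bigl[(\operatorname{div}U-\langle X,U\rangle)\phi+\partial_U\phi\bigr].\tag{18}$$

It holds for smooth fields $U$ and functions $\phi$ which, with their derivatives, grow polynomially. It also holds for a single column.

**Lemma 4.** *Suppose $\max_k|y_{kk}|\prec\Lambda$, where $R\le\Lambda\le n^C$. Let $w=\max(\tau^{1/4},n^{-1/6})$ and $\eta=w/\sqrt n$. Then, simultaneously for $E\in[E_-,E_+]$,*

$$T\prec\sqrt{R\Lambda}\,\sum_k\chi(\lambda_k).\tag{19}$$

*Proof.* The definitions give

$$w^{-1}+wJ\le CR.\tag{20}$$

Put $N=n\eta\,\omega(\zeta)$. Since $\eta\ge n^{-2/3}$, we have $N\ge c$. By (5), $\sum\chi(\lambda_k)\le\eta\operatorname{Im}\operatorname{Tr}G\prec N$. By (4), at least $cN$ eigenvalues lie within $n^\varepsilon\eta$ of $E$, so also $N\prec\sum\chi(\lambda_k)$.

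We have $T=\langle Y,U\rangle$ with $U=m^{-1/2}\chi(S)X$. Direct differentiation gives, with $z=n^{-1}\operatorname{Tr}G$,
$$\operatorname{div}(GX)-\langle X,GX\rangle=-mn\bigl(\gamma\zeta z^2+(\zeta+\gamma-1)z+1\bigr)-\operatorname{Tr}G^2S.$$
By (5) and (6), this is $\prec N/\eta^2$ throughout the disc of radius $\eta/2$ about $\zeta$. Partial fractions give $\chi(\lambda)=\operatorname{Re}\sum_{j=1}^\nu c_j\eta^j(\lambda-\zeta)^{-j}$, with $c_j$ depending only on $\nu$. Cauchy's estimates therefore yield
$$\operatorname{div}U-\langle X,U\rangle\prec N/w.$$

Next write $U=\sum_kf(\sigma_k)u_kv_k^T$, where $f(\sigma)=\chi(\sigma^2/m)\sigma/\sqrt m$. Moving along $U$ leaves the singular vectors fixed, so
$$\partial_UT=H(U,U)+\sum_kf(\sigma_k)f'(\sigma_k)y_{kk}\prec N^2J+N\Lambda/w.$$
Apply (18) with $\phi=T^{2q-1}$, followed by Hölder's inequality. We get
$$T\prec N\bigl(w^{-1}+\sqrt J+\sqrt{\Lambda/w}\bigr).$$
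By (20) this is (19). A fine grid in $E$ makes the bound simultaneous. □

At the ends of the spectrum, averages are available on one side only, and an extra argument is required. It involves the fourth cumulant tensor of $x$,
$$\kappa_{abcd}=\mathbb E\,x(a)x(b)x(c)x(d)-\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc}.$$
We regard $\kappa$ both as a bilinear form and as an operator on matrices. Let $y=\nabla V(x)-x$. For symmetric matrices $A,A'$, formula (18) with $U=Ax$ gives

$$\mathbb E\,y^TAx=0,\qquad\mathbb E\,(y^TAx)(x^TA'x)=-\kappa(A,A').\tag{21}$$

In the next two lemmas $\zeta=E_\pm+in^{-2/3}$. At these points the errors in (5) are $O(n^{-1/3})$, and (4) gives

$$\sum_k|\lambda_k-\zeta|^{-1}\prec n,\qquad\sum_k|\lambda_k-\zeta|^{-q}\prec n^{2q/3}\quad(q\ge\tfrac32).\tag{22}$$

**Lemma 5.** *We have $\sum_{k,l}|\kappa(G,u_ku_l^T)|^3\prec n^{3/2}$. The same holds for $G_1$ and its eigenvectors.*

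*Proof.* The Poincaré inequality gives $\operatorname{Var}(x^TAx)\le4C_P|A|^2$, and hence $\|\kappa\|\prec1$.

For a symmetric $3$-tensor $\mathcal T$, let $f(x)=\langle\mathcal T,x^{\otimes3}-3x\otimes I\rangle$. Its gradient has mean zero, so two applications of the Poincaré inequality give $\operatorname{Var}f\le36C_P^2|\mathcal T|^2$. Since $\mathbb E\,x(a)f(x)=\langle\kappa,e_a\otimes\mathcal T\rangle$, it follows that $|\kappa|\prec\sqrt n$ (compare [5, Theorem 1.2]).

If $\xi,\xi'$ are independent copies of a random vector in a Euclidean space and $\mathcal T$ is deterministic, then
$$\mathbb E\langle\mathcal T,\xi\rangle^{2q}=\langle\mathcal T^{\otimes2q},\mathbb E\xi^{\otimes2q}\rangle\le|\mathcal T|^{2q}\bigl(\mathbb E\langle\xi,\xi'\rangle^{2q}\bigr)^{1/2}.$$
Consequently

$$\langle\xi,\xi'\rangle\prec\rho^2\quad\Longrightarrow\quad\langle\mathcal T,\xi\rangle\prec\rho|\mathcal T|.\tag{23}$$

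Let $A$ be the real or the imaginary part of $G-\mathfrak s$. In this paragraph primes refer to an independent sample. Expand $A'$ in its eigenbasis and use (5) and (22). This gives $\langle A,A'\rangle\prec n^{2/3}$. Lemma 2 gives $\langle u_k,u_k'\rangle\prec n^{-1/2}$. Apply (23) first to $\xi=A\otimes A$ and the operator square $\mathcal T=\kappa^2$, and then to $\xi=A\otimes u_k\otimes u_l$ and $\mathcal T=\kappa$. We obtain
$$\sum_{k,l}\kappa(A,u_ku_l^T)^2=|\kappa A|^2\prec n^{7/6},\qquad\kappa(A,u_ku_l^T)\prec n^{1/3}.$$
The sum of the cubes is therefore $\prec n^{3/2}$. The remaining part $\mathfrak sI$ of $G$ contributes at most $C|\kappa I|^3\prec n^{3/2}$. □

**Lemma 6.** *Let $\tau\ge n^{-2/3}$ and $R\le\Lambda\le n^C$. Suppose $\max_k|y_{kk}|\prec\Lambda$ for samples of size $m-1$. Then, for samples of size $m$ and $\nu=1$,*

$$T\prec\Lambda_1:=\sqrt J+\sqrt\Lambda+n^{-1/12}\Lambda.\tag{24}$$

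*Proof.* Put $\eta=n^{-2/3}$ and $Z=(XY^T+YX^T)/(2\sqrt m)$. Then $T=\operatorname{Im}\Phi$, where
$$\Phi=\eta\operatorname{Tr}GZ=\sum_i\psi_i,\qquad\psi_i=\frac\eta{\sqrt m}\,y_i^TGx_i.$$
Write $x=x_1$ and $y=y_1$. Define $Z_1$ and $\Phi_1=\eta\operatorname{Tr}G_1Z_1$ by omitting the first column, and put $\Xi=G_1Z_1G_1$. By (13),

$$\psi_1=\frac\eta{\sqrt m}\,\frac{y^TG_1x}{1+\xi_1},\qquad\Phi-\Phi_1=\psi_1-\frac\eta m\,\frac{x^T\Xi x}{1+\xi_1}.\tag{25}$$

We first bound the terms in (25). The map $x\mapsto y$ is $C/\tau$-Lipschitz. By Lemma 1 and (A), $|y|\prec\sqrt{nJ}+\tau^{-1}\le2\sqrt{nJ}$.

Next apply (18) to one column, with $U=x$ and $\phi=\langle x,y\rangle^{2q-1}$. Here $n-|x|^2\prec\sqrt n$ and $|\partial_U\langle x,y\rangle|\le|\langle x,y\rangle|+C|x|^2/\tau$. It follows that $\langle x,y\rangle\prec\sqrt{n/\tau}\le n^{2/3}\sqrt J$. Conditioning on $x$ in (5), we get

$$y^TG_1x\prec n^{2/3}\sqrt J,\qquad\xi_1-\gamma\mathfrak s\prec n^{-1/3}.\tag{26}$$

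By the hypothesis and Lemma 3(iii), all entries of $Z_1$ in the eigenbasis of $G_1$ are $\prec\Lambda$. By (22), in this basis,

$$|\operatorname{Tr}\Xi|+|\Xi|+\Bigl(\sum_{k,l}|\Xi_{kl}|^{3/2}\Bigr)^{2/3}\prec n^{4/3}\Lambda.\tag{27}$$

In particular $x^T\Xi x\prec n^{4/3}\Lambda$. Lemma 5, (22), (27) and Hölder's inequality give

$$\kappa(G_1,G_1)\prec n^{7/6},\qquad|\kappa(G_1,\Xi)|+|\kappa(G_1,\overline\Xi)|\prec n^{11/6}\Lambda.\tag{28}$$

Now put
$$\beta=\frac1{1+\gamma\mathfrak s},\qquad\psi=\frac{\eta\beta}{\sqrt m}\,y^TG_1x,\qquad\vartheta=-\frac{\eta\beta}m\,x^T\Xi x,\qquad M=|\Phi_1|+\Lambda_1.$$
By (25)–(27),
$$\psi\prec\sqrt{J/n},\qquad\vartheta\prec n^{-1/4}\Lambda_1,\qquad\Phi-\Phi_1-\vartheta\prec n^{-1/2}\Lambda_1.$$
Let $P(z)=z^{q-1}\bar z^q$ with $q\ge2$, and let $dP$ be its real differential. By exchangeability, $\mathbb E|\Phi|^{2q}=m\,\mathbb E\psi_1P(\Phi)$. Expanding $P$ and $(1+\xi_1)^{-1}$ to first order gives
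$$m\psi_1P(\Phi)=m\psi\Bigl[\bigl(1-\beta(\xi_1-\gamma\mathfrak s)\bigr)P(\Phi_1)+dP(\Phi_1)[\vartheta]\Bigr]+O_\prec\bigl(\sqrt J\,M^{2q-1}\bigr).$$
Integrate the main term over $x$ using (21). By (28), the result is
$$\prec\frac\eta{\sqrt m}\,n^{7/6}M^{2q-1}+\frac{\eta^2}{\sqrt m}\,n^{11/6}\Lambda M^{2q-2}\le C\Lambda_1M^{2q-1}.$$
Since $M\prec|\Phi|+\Lambda_1$, we conclude that $\mathbb E|\Phi|^{2q}\prec\Lambda_1\mathbb E(|\Phi|+\Lambda_1)^{2q-1}$. This implies (24). □

The next bound resembles the eigenstate thermalization estimate of [10]. Here, however, the observable $Y$ is a function of the matrix itself.

**Lemma 7.** $\max_{k,l}|y_{kl}|\prec R$.

*Proof.* By Lemma 3(iii) it suffices to treat $k=l$. Suppose that $\max|y_{kk}|\prec\Lambda=n^\alpha R$ holds for every $\delta$. It then holds for both sample sizes $m$ and $m-1$. This is true for $\alpha=3$, by (12) and the bound $|Y|\prec n/\sqrt\tau$ that follows from (7). We show that

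$$\max_k|y_{kk}|\prec\Lambda':=\sqrt{R\Lambda}+n^{-1/12}\Lambda.\tag{29}$$

This replaces $\alpha$ by $\max(\alpha/2,\alpha-\frac1{12})$. Finitely many iterations make $\alpha$ as small as we please, which proves the lemma.

Fix a small $\varepsilon>0$, and let $w,\eta$ be as in Lemma 4. Suppose $\lambda_k\ge E_-+2n^\varepsilon\eta$, and apply Lemma 4 at $E=\lambda_k-2n^\varepsilon\eta$. Choose $\nu$ so large that the terms of $T$ with $|\lambda_l-E|>n^\varepsilon\eta$ are negligible. Some remaining index $l$ then satisfies $(y_{ll})_+\prec\sqrt{R\Lambda}$. For this index, $\sigma_k-\sigma_l\asymp n^\varepsilon w$. Lemma 3(i) and (20) give the first of the bounds

$$\begin{aligned}(y_{kk})_+&\prec n^\varepsilon\Lambda'\quad\text{if }\lambda_k\ge E_-+2n^\varepsilon\eta,\\ (y_{kk})_-&\prec n^\varepsilon\Lambda'\quad\text{if }\lambda_k\le E_+-2n^\varepsilon\eta.\end{aligned}\tag{30}$$

The second follows in the same way from a window above $\lambda_k$.

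Now take $\zeta=E_++in^{-2/3}$ and $\nu=1$ in (17). Then $T\prec\Lambda'$, by Lemma 4 if $\tau\le n^{-2/3}$ and by Lemma 6 otherwise. The weights have sum $\prec1$. Those belonging to the lower half of the spectrum have sum $O(n^{-1/3})$. Also $1/\chi(\lambda_n)\prec1$ by (4). Therefore
$$(y_{nn})_-\prec|T|+\sum_k\chi(\lambda_k)(y_{kk})_+\prec n^\varepsilon\Lambda'.$$
Together with (30), this gives $y_{nn}\prec n^\varepsilon\Lambda'$.

If $\lambda_l>E_+-2n^\varepsilon\eta$, then $(\sigma_n-\sigma_l)J\le Cn^\varepsilon R$ outside an exceptional event. Lemma 3(ii) gives $(y_{ll})_-\prec n^\varepsilon\Lambda'$ for these indices. The same argument at $E_-$, with signs reversed, supplies the missing bounds on $(y_{kk})_+$. Since $\varepsilon$ is arbitrary, (29) follows. □

Lemma 7 and (16) bound $D_{kl}$ by $R^2$, which is enough for short times. For longer times we use the near invariance of the law under exchanges of neighbouring singular vectors.

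**Lemma 8.** *Let $r=n^{-1/22}$. If $t\ge r^2$, then*

$$\mathbb E\max_k|D_{k,k+1}|\prec r\bigl(\tau^{-3/4}+\mathbb E|F|\bigr).\tag{31}$$

*Proof.* In this range $R^2\asymp J\asymp\tau^{-1/2}$ and $rR\le C\sqrt r$.

By (4), we may restrict attention to $\sigma$ with the following property. Within distance $5r$ of each $\sigma_k$ there are two intervals, at distance at least $r$ from each other and containing neither $\sigma_k$ nor $\sigma_{k+1}$. Each contains at least $N_0=cr^{3/2}n^{1/4}$ singular values.

Fix such a $\sigma$ and an index $k$. Choose indices $k',l'$, one from each interval, with $|F_{k'}|,|F_{l'}|\le|F|/\sqrt{N_0}$. Then

$$|D_{k'l'}|\le Cr^{-7/4}n^{-1/8}|F|=Cr|F|.\tag{32}$$

Let $\pi$ exchange the singular vectors with indices $k$ and $k'$, and those with indices $k+1$ and $l'$, leaving $\sigma$ fixed. It is an involution preserving the invariant measure. The difference $X\circ\pi-X$ is a combination of four matrices $u_jv_j^T$ with coefficients $O(r)$.

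For small $\varepsilon>0$, let $\Omega$ be the event that
$$h\le n^\varepsilon R^2,\qquad\max|y_{jl}|\le n^\varepsilon R,\qquad\max|v_j(i)|\le n^{\varepsilon-1/2}.$$
Its complement is exceptional. On $\Omega$, each column of $X\circ\pi-X$ has length at most $Crn^{\varepsilon-1/2}$. The Hessian $H$ is block diagonal. By (8), it therefore varies by at most $r$ in operator norm on the segment from $X$ to $X\circ\pi$. With $\rho=Cn^\varepsilon rR$, Taylor's formula gives, on $\Omega$,

$$|W\circ\pi-W|\le\rho,\qquad|Q_{k'l'}\circ\pi-Q_{k,k+1}|\le Cn^\varepsilon\rho R^2.\tag{33}$$

For the second bound, note that both expressions use the same matrix $B$. They differ only in the point at which $Y$ and $H$ are evaluated.

For any function $f$ of the frames,
$$\mathbb E[f1_{\pi\Omega}\mid\sigma]=\mathbb E\bigl[(f\circ\pi)\,e^{W-W\circ\pi}1_\Omega\mid\sigma\bigr].$$
Taking $f=1$ shows that $\mathbb P((\pi\Omega)^c\mid\sigma)\le\rho+\mathbb P(\Omega^c\mid\sigma)$. Now take $f=Q_{k'l'}$. Since all $|Q_{jl}|\le Cn^{2\varepsilon}R^2$ on $\Omega$, we obtain
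$$|D_{k,k+1}-D_{k'l'}|\le Cn^{2\varepsilon}\rho R^2+C\,\mathbb E\bigl[(n^{2\varepsilon}R^2+\max|Q_{jl}|)1_{\Omega^c}\mid\sigma\bigr].$$
The last term does not depend on $k$ and has negligible expectation. Combining this with (32) proves (31). □

We can now prove the Theorem, in the following quantitative form.

**Proposition.** *Under the hypotheses of the Theorem, the singular values $\sigma_k(0)$ of the given sample and $\sigma_k(\infty)$ of a Gaussian sample can be coupled so that, for every $\varepsilon>0$,*

$$\mathbb E\max_{k<n}\left|\log\frac{\sigma_{k+1}(\infty)-\sigma_k(\infty)}{\sigma_{k+1}(0)-\sigma_k(0)}\right|\le C(\delta,\varepsilon)\,n^{-1/22+\varepsilon}.\tag{34}$$

*This coupling satisfies (2) and (3) with probability at least $1-n^{-1/50}$.*

*Proof.* The density $\varrho_t$ of $X$ solves the Ornstein–Uhlenbeck equation, which can be written $\partial_t\varrho_t+\operatorname{div}(\varrho_tY)=0$. Since $\nabla\sigma_k=u_kv_k^T$ almost everywhere,
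$$\frac d{dt}\mathbb E\phi(\sigma)=\mathbb E\langle F,\nabla\phi(\sigma)\rangle\qquad\bigl(\phi\in C_c^\infty(\mathbb R^n)\bigr).$$
Thus the laws of $\sigma$ solve the continuity equation with velocity $F=F_t$.

We use the superposition principle [2, Theorem 8.2.1]. It states that a weakly continuous family of probability measures solving the continuity equation on a compact time interval, with square integrable velocity, is the family of marginals of a random absolutely continuous integral curve. It applies after the time change $t\mapsto1-e^{-t}$, because $\int_0^\infty e^t\,\mathbb E|Y|^2dt<\infty$ by (9) and (10).

We obtain a random curve $\sigma(t)$, $0\le t\le\infty$, with the correct law at every time and with $\dot\sigma=F_t(\sigma)$. By (16), for almost every $t$,
$$\frac d{dt}(\sigma_{k+1}-\sigma_k)=D_{k,k+1}\,(\sigma_{k+1}-\sigma_k).$$
Put $\mathcal D(t)=\mathbb E\max_k|D_{k,k+1}|$. To prove (34), it suffices to show that

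$$\int_0^\infty\mathcal D(t)\,dt\prec n^{-1/22}.\tag{35}$$

At all times (16) gives $\mathcal D(t)\le C\,\mathbb E(h+\max y_{kl}^2)$. We divide the integral into five ranges.

*Range $t\le n^{-5}$.* Use $h\le1+\sum_i\operatorname{Tr}\nabla^2V(x_i)$ and $|y_{kl}|\le|Y|$. Lemma 1 gives $\mathcal D(t)\le Cn^2t^{-1/2}\log^C(n/t)$. The contribution is $\prec n^{-1/2}$.

*Range $n^{-5}\le t\le n^{-20/9}$.* By (12) and Lemma 1, $\mathcal D(t)\prec J+nt^{-1/2}$. The contribution is $\prec n^{-1/9}$.

*Range $n^{-20/9}\le t\le n^{-1/11}$.* By Lemma 7,
$$\mathcal D(t)\prec R^2\le C\bigl(t^{-1/2}+n^{-1/3}t^{-1}+n^{-7/3}t^{-2}\bigr).$$
The contribution is $\prec n^{-1/22}$.

*Range $n^{-1/11}\le t\le2\log n$.* By Lemma 8, it is enough to prove that $\int\mathbb E|F_t|\,dt\prec1$ over this range.

Let $\widetilde X_t$ be $X$ multiplied on both sides by independent Haar orthogonal matrices. Its law also follows the Ornstein–Uhlenbeck equation. Its density $f_t$ relative to the law of a Gaussian matrix $\Gamma$ is proportional to the average of $e^{-W}$ over the frames. Hence $f_t$ depends only on $\sigma$, and $\partial_k\log f_t=-F_k$. Its relative Fisher information is therefore $\mathbb E|F_t|^2$.

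De Bruijn's identity and the joint convexity of relative entropy give, for any coupling of $\widetilde X_0$ and $\Gamma$,
$$\int_t^\infty\mathbb E|F_u|^2du=\operatorname{Ent}(\widetilde X_t\,|\,\Gamma)\le\frac{e^{-2t}}{2(1-e^{-2t})}\,\mathbb E|\widetilde X_0-\Gamma|^2.$$
Give the two matrices the same singular vectors and independent singular values. By (4),
$$\mathbb E|\widetilde X_0-\Gamma|^2\prec n\sum_{k\le n}n^{-4/3}k^{-2/3}\le C.$$
The Cauchy–Schwarz inequality now gives $\int_t^{2t}\mathbb E|F_u|\,du\prec1$. There are $O(\log n)$ such dyadic intervals in the range.

*Range $t\ge2\log n$.* By (9), $\mathcal D(t)\le Cn^2e^{-2t}$. The contribution is $O(n^{-2})$.

This proves (35), and hence (34). We extend the coupling from the spectra to the samples by drawing each sample conditionally on its spectrum.

By Markov's inequality, all the logarithms in (34) are at most $n^{-1/46}$ in absolute value, with probability at least $1-n^{-1/46}$. Summing consecutive gaps gives the same bound for every pair $k\ne l$. We have
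$$\lambda_k-\lambda_l=\frac1m\bigl(\sigma_k(0)-\sigma_l(0)\bigr)\bigl(\sigma_k(0)+\sigma_l(0)\bigr),$$
and similarly for $\mu_k-\mu_l$. By (4), the ratio of the two sums is $1+O_\prec(n^{-2/3})$. This proves (2).

Finally, take $l=\lceil n^{1/50}\rceil$. On the event (2), estimate (4) gives
$$|\lambda_1-\mu_1|\le|\lambda_l-\mu_l|+n^{-1/50}(\mu_l-\mu_1)\prec n^{-2/3-1/150}.$$
The largest eigenvalue is treated in the same way, and (3) follows. □

**Remark.** Let $\Psi$ be a nonnegative function of the $n-1$ gaps which is nondecreasing in each gap and homogeneous of degree one. On the event (2), the values of $\Psi$ for the two samples agree up to a factor $1\pm n^{-1/50}$, simultaneously for all such $\Psi$. Examples are the smallest gap, the largest gap, any order statistic of the gaps, and their versions with arbitrary positive weights. The smallest gap is on a scale that ordinary bulk universality does not reach: for the GOE it has order $n^{-3/2}$ when the mean spacing has order $n^{-1}$ [13].

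Since $E_+-1>1-E_-$, the approximation error
$$\sup_{|e|=1}\Bigl|\frac1m\sum_i\langle x_i,e\rangle^2-1\Bigr|$$
studied in [7] equals $\lambda_n-1$ with high probability. Thus (3) and Johnstone's theorem [14] recover its Tracy–Widom law, proved in [9].

The restriction $\delta\le n/m\le1-\delta$ is needed for (C) and for the estimates derived from it. We make no claim for square matrices or for $m/n\to\infty$. The exponents have not been optimised.
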